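# The Stubbornness Needed for k-Partite and Sign Consensus in Unweighted Clustering Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pasquale and Valcher proposed to steer a signed network with three or more hostile clusters to consensus by giving each agent a constant degree of stubbornness. We determine how large these degrees must be, in the worst case over the undirected, unweighted networks with $N$ agents on which the method can succeed. For $k$-partite consensus with fixed $k\ge3$, the answer is $N^{\Theta(N^{k-1})}$. For three clusters, the best achievable time constant has the same worst-case order, $N^{\Theta(N^2)}$.

If one of three clusters satisfies their close friendship assumption and contains an enemy of every outside agent, the worst-case stubbornness is only $\Theta(N^5)$. Exempting a single agent brings it back to $N^{\Theta(N^2)}$. For sign consensus the answer is $N^{(1/2+o(1))N}$, with or without their sufficient conditions.

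## I. Introduction

A signed social network is clustering balanced when its members split into groups, with friendships only inside the groups and enmities only across them [1]. With two groups, Altafini's law [2] leads each group to a common opinion. On an unweighted graph with $N$ agents, this law gives each agent's own opinion a weight smaller than $N$.

For three or more groups, De Pasquale and Valcher treat these self-weights, called stubbornness degrees, as design parameters. They obtain $k$-partite consensus under homogeneity and close friendship assumptions in [3]. In [4] they drop homogeneity for three clusters, introduce sign consensus, and propose extending the approach to more clusters and less constrained graphs. Their proofs take some degrees sufficiently large, and we know of no earlier worst-case estimate of the size required.

We show that any extension covering all solvable networks must use enormous degrees. The table gives the worst case, over solvable unweighted networks, of the least stubbornness that suffices.

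| Target | Networks | Stubbornness |
|---|---|---|
| Tripartite consensus | Assumptions 2 and 3 below, taken from [4] | $\Theta(N^5)$ |
| Tripartite consensus | The same, with one agent exempt from Assumption 3 | $N^{\Theta(N^2)}$ |
| $k$-partite consensus, fixed $k\ge3$ | All | $N^{\Theta(N^{k-1})}$ |
| Sign consensus | All, or those covered by [4] | $N^{(1/2+o(1))N}$ |

The lower bounds hold for every constant diagonal design, whatever final decisions it produces.

Several ingredients come from other work. We read signed Laplacians as circuits with negative conductances, as in [5]. Repeated powering is a classical source of huge solutions, as in Khachiyan's semidefinite example (see [6]). The closest matrix construction is that of Abrams, Landau, Pommersheim and Srivastava [7], who use Mignotte's polynomials to obtain nonsymmetric $0/1$ matrices with eigenvalue gap $2^{-\Omega(N^2)}$. Here the powering has to be enforced by a symmetric matrix whose diagonal is entirely free.

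General bounds for semialgebraic sets [8] would give an upper bound $N^{N^{O(k)}}$. We use a variant of the same critical point method to obtain the exponent $k-1$. The lower bound for sign consensus uses the matrices of Alon and Vu [9].

Section II states the problem. Sections III and IV prove the lower and upper bounds for $k$ clusters. Section V examines three clusters, and Section VI treats sign consensus.

**Preliminaries.** We write $[p,q]$ for $\{p,\dots,q\}$, and $M\succeq0$ ($M\succ0$) for a symmetric positive semidefinite (definite) matrix. The *norm* of a polynomial is the sum of the moduli of its coefficients. We use three standard facts.

**Lemma 1.**

i) (Cauchy–Schwarz) If $M\succeq0$, then $[M\mathbf x]_i^2\le [M]_{i,i}\,\mathbf x^\top M\mathbf x$. In particular, $\mathbf x^\top M\mathbf x=0$ implies $M\mathbf x=0$.

ii) (Finsler) If $F_1\succeq0$ and the symmetric matrix $F_0$ is positive definite on $\ker F_1$, then $F_0+sF_1\succ0$ for all large $s$.

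iii) (Siegel, see [10]) Consider at most $J/2$ homogeneous linear equations in $J$ unknowns, with integer coefficients of modulus at most $B\ge1$. They have a nonzero integer solution with entries of modulus at most $JB$.

## II. k-partite consensus: Problem statement

**Assumption 1 on the communication structure.** [Unweighted clustering] The graph $\mathcal G$ is connected. Its adjacency matrix $\mathcal A\in\{0,\pm1\}^{N\times N}$ is symmetric with zero diagonal. The agents are partitioned into clusters $\mathcal V_1,\dots,\mathcal V_k$, with $k\ge3$. Edges within a cluster are positive (friends), and edges between clusters are negative (enemies). No such partition has fewer clusters.

This assumption holds throughout. It implies that any two clusters are joined by an edge.

A *design* is a constant real matrix $\mathcal D=\mathrm{diag}\{d_1,\dots,d_N\}$. The opinions evolve according to

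$$\dot{\mathbf x}=-\mathcal M\mathbf x,\qquad \mathcal M=\mathcal D-\mathcal A .$$

Let $P$ be the $N\times k$ matrix whose columns are the indicator vectors of the clusters. The system reaches *$k$-partite consensus* if, for almost every initial state, it converges to a nonzero vector of the form $P\mathbf c$. We then call the design *solving* and the network *solvable*.

**Lemma 2** [3, Lemma 1]. A design is solving if and only if $\mathcal M\succeq0$ and $\{0\}\ne\ker\mathcal M\subseteq\operatorname{Im}P$.

The *stubbornness* of a design is $\|\mathcal D\|=\max_i|d_i|$. The *time constant* $\tau(\mathcal D)$ of a solving design is the reciprocal of the least positive eigenvalue of $\mathcal M$. We study

$$\sigma_k(N):=\max_{\mathcal G}\ \inf_{\mathcal D\text{ solving}}\|\mathcal D\|,$$

where $\mathcal G$ ranges over solvable networks with $N$ agents and $k$ clusters.

A *leaf* is an agent with exactly one neighbour, which is an enemy.

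**Lemma 3.** Suppose $\mathcal M\mathbf v=0$.

i) Whenever $v_i\ne0$,

$$d_i=\sum_j[\mathcal A]_{i,j}\,v_j/v_i. \tag{1}$$

ii) If $x_i=v_iy_i$ for all $i$, then

$$[\mathcal M\mathbf x]_i=\sum_j[\mathcal A]_{i,j}v_j(y_i-y_j),\qquad 
\mathbf x^\top\mathcal M\mathbf x=E(\mathbf y):=\sum_{i<j}[\mathcal A]_{i,j}v_iv_j(y_i-y_j)^2. \tag{2}$$

iii) If $\mathcal M\succeq0$ and $i$ is a leaf attached to $j$, then $v_i$ and $v_j$ are both zero or have opposite signs.

*Proof.* Equation (1) is row $i$ of $\mathcal M\mathbf v=0$. That row also gives the first identity in (2). Multiplying this identity by $v_iy_i$ and summing gives the second. For a leaf the row reads $v_j=-d_iv_i$, and $d_i>0$ because the row is nonzero and $\mathcal M\succeq0$. ∎

Thus a vector $\mathbf v=P\mathbf c$ without zero entries determines a design through (1). This design is solving exactly when $E$ is nonnegative and vanishes only on vectors that are constant on each cluster.

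## III. k-partite consensus: Lower bound

We build a network in which the first $k-1$ decisions must be close but distinct. Each successive difference is forced below a high power of the previous one.

Fix an integer $m\ge3$ and put $n=m^2$. The agents are divided into *cells*. A *hub* is an agent of $\mathcal V_k$ that is an enemy of every other member of its cell and has no further neighbours. The cells are as follows.

- The *ground* $O$ contains a hub and, for each $p<k$, one leaf and $n+1$ ordinary agents of $\mathcal V_p$. One ordinary agent is selected from each of these clusters, and the selected agents are pairwise enemies.
- For $i\in[0,n]$, the cells $X_i$ and $Y_i$ each contain a hub and an agent of $\mathcal V_1$. In addition, $X_0$ contains an agent of $\mathcal V_2$, and $Y_0$ contains $m-1$ more agents of $\mathcal V_1$.
- For $p\in[2,k-1]$ and $i\in[0,n]$, the cell $Z_{p,i}$ contains a hub, an agent of $\mathcal V_1$ and an agent of $\mathcal V_p$. If $p\le k-2$, then $Z_{p,0}$ also contains an agent of $\mathcal V_{p+1}$.
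- For $p\in[2,k-1]$, the cell $W_p$ is a single agent of $\mathcal V_p$, with no hub.

A *link* from a cell $U$ to a cell $U'$, with label $\alpha-\beta t_p+\gamma t_p^2$, consists of

- $\alpha$ positive edges from $U\cap\mathcal V_1$ to $U'\cap\mathcal V_1$,
- $\beta$ negative edges from $U\cap\mathcal V_p$ to $U'\cap\mathcal V_1$, and
- $\gamma$ positive edges from $U\cap\mathcal V_p$ to $U'\cap\mathcal V_p$.

Links never use leaves. We insert the following ones.

| Link | Range | Label |
|---|---|---|
| $X_{i-1}\to X_i$ and $Y_{i-1}\to Y_i$ | $i\in[1,n]$ | $1$ |
| $X_0\to Y_0$ | | $m$ |
| $X_0\to O$ | | $m(2t_2^2-3t_2)$ |
| $Y_0\to O$ | | $n-m$ |
| $X_i\to O$ and $Y_i\to O$ | $i\in[1,n-1]$ | $n$ |
| $X_n\to O$ and $Y_n\to O$ | | $n+1$ |
| $Z_{p,i-1}\to Z_{p,i}$ | $i\in[1,n]$ | $1-t_p$ |
| $Z_{p,0}\to O$ | | $t_p^2-t_p$ |
| $Z_{p,0}\to O$, a second link | $p\le k-2$ | $t_{p+1}^2-t_{p+1}$ |
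| $Z_{p,i}\to O$ | $i\in[1,n-1]$ | $t_p^2$ |
| $Z_{p,n}\to O$ | | $1$ |
| $W_p\to O$ | | $3t_p^2-2t_p$ |

Since $3m\le n+1$, no multiple edges are needed. The graph is connected and $O$ contains $k$ pairwise enemies, so Assumption 1 holds. The number of agents is

$$(4k-3)n+7k-8+m\le5kn .$$

Any larger number is obtained by adding leaves of $\mathcal V_1$ to $O$. We denote any of these networks by $\mathcal G_{k,m}$.

**Lemma 4.** The network $\mathcal G_{k,m}$ is solvable. Every solving design has

$$\|\mathcal D\|>n^{(2n)^{k-1}}\qquad\text{and}\qquad\tau(\mathcal D)>n^{(2n)^{k-1}} .$$

*Proof.* By Lemma 3 iii), a nonzero kernel vector of a solving design can be scaled to $\mathbf v=P\mathbf c$, with

$$\mathbf c=[1,t_2,\dots,t_{k-1},-s]^\top,\qquad t_p>0,\quad s>0 .$$

Put $t_1=1$ and $\epsilon_p=1-t_p$. In (2), an edge from a hub to $\mathcal V_p$ has coefficient $st_p$. The coefficients of the edges of a link add up to its label.

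**(A) The form on cells.** Let $\mathcal Y$ be the space of vectors that are constant on each cell and zero on $O$. On $\mathcal Y$, the form $E$ is a sum of forms in disjoint sets of variables.

The cell $W_p$, with value $\omega$, contributes $t_p(3t_p-2)\omega^2$.

Next let $\boldsymbol\xi_i\in\mathbb R^2$ collect the values on $X_i$ and $Y_i$, and set

$$C=\begin{bmatrix}1&-m\\-m&n+1\end{bmatrix}.$$

These cells contribute

$$Q_1=\boldsymbol\xi_0^\top C\boldsymbol\xi_0+\sum_{i=1}^n\left[(n+2)\|\boldsymbol\xi_i\|^2-2\boldsymbol\xi_{i-1}^\top\boldsymbol\xi_i\right]-m(2t_2-1)\epsilon_2[\boldsymbol\xi_0]_1^2 .$$

The matrix $C$ has determinant $1$ and trace $n+2$. Its eigenvalues are therefore $\rho$ and $1/\rho$, with $0<\rho<1/n$. Completing squares gives

$$Q_1=\boldsymbol\xi_0^\top(C-\rho I)\boldsymbol\xi_0+\frac1\rho\sum_{i=1}^n\|\boldsymbol\xi_i-\rho\boldsymbol\xi_{i-1}\|^2+\rho\|\boldsymbol\xi_n\|^2-m(2t_2-1)\epsilon_2[\boldsymbol\xi_0]_1^2. \tag{3}$$

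Finally, fix $p\in[2,k-1]$ and let $\zeta_i$ be the value on $Z_{p,i}$. We have

$$(\zeta_i-\epsilon_p\zeta_{i-1})^2=(1-t_p)(\zeta_i-\zeta_{i-1})^2+t_p\zeta_i^2+(t_p^2-t_p)\zeta_{i-1}^2 .$$

Summing over $i$ and comparing with the table shows that these cells contribute

$$Q_p=\sum_{i=1}^n(\zeta_i-\epsilon_p\zeta_{i-1})^2+\epsilon_p\zeta_n^2-t_{p+1}\epsilon_{p+1}\zeta_0^2, \tag{4}$$

where the last term is absent for $p=k-1$.

**(B) A solving design exists.** The first three terms of (3) form a positive definite form. Choose $\epsilon_2\in(0,1/3)$ so small that $Q_1$ is positive definite. If $\epsilon_p>0$, the first two terms of (4) form a positive definite form. We can therefore choose $\epsilon_3,\dots,\epsilon_{k-1}\in(0,1/3)$ in succession so that every $Q_p$ is positive definite. Then $E$ is positive definite on $\mathcal Y$.

Now consider all vectors that vanish at the hub of $O$. On this space $E=F_0+sF_1$, where $sF_1$ collects the edges at hubs. We have $F_1\succeq0$ and $\ker F_1=\mathcal Y$. By Lemma 1 ii), $E$ is positive definite on this space for large $s$. Adding a constant to $\mathbf y$ does not change $E$, so $\mathcal M\succeq0$ and its kernel is spanned by $\mathbf v$.

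**(C) Every solving design is large and slow.** The ground meets every cluster, so no nonzero vector of $\mathcal Y$ is constant on each cluster. Hence $E$ is positive definite on $\mathcal Y$ for every solving design. The cells $W_p$ give $t_p>2/3$, that is, $\epsilon_p<1/3$.

Evaluating (4) at $\zeta_i=\epsilon_p^i$ gives

$$\epsilon_{k-1}^{2n+1}>0,\qquad \epsilon_p^{2n+1}>t_{p+1}\epsilon_{p+1}\quad\text{for }p\in[2,k-2].$$

By downward induction, every $\epsilon_p$ is positive. It follows that

$$\epsilon_{p+1}<\tfrac32\epsilon_p^{2n+1}<\epsilon_p^{2n}.$$

The vector $\boldsymbol\xi_0=[1,(1-\rho)/m]^\top$ is an eigenvector of $C$ for $\rho$. Evaluating (3) at $\boldsymbol\xi_i=\rho^i\boldsymbol\xi_0$ gives

$$\epsilon_2<m(2t_2-1)\epsilon_2<2\rho^{2n+1}<n^{-2n}.$$

Consequently $\epsilon:=\epsilon_{k-1}<n^{-(2n)^{k-2}}$.

Let $\mathbf y$ equal $\epsilon^i$ on $Z_{k-1,i}$ and zero elsewhere, and put $x_j=v_jy_j$. Then

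$$\mathbf x^\top\mathcal M\mathbf x=\epsilon^{2n+1}<\tfrac13\,n^{-(2n)^{k-1}}. \tag{5}$$

Let $a$ be the agent of $\mathcal V_1$ in $Z_{k-1,0}$. Its only neighbours are its hub and one friend in $Z_{k-1,1}$. By (2), $[\mathcal M\mathbf x]_a=1-\epsilon>2/3$. Lemma 1 i) and (5) now give $d_a>n^{(2n)^{k-1}}$.

The vector $\mathbf x$ takes both values $1$ and $0$ on $\mathcal V_1$. Its squared distance from $\ker\mathcal M\subseteq\operatorname{Im}P$ is thus at least $1/2$. Hence $1/\tau(\mathcal D)\le2\,\mathbf x^\top\mathcal M\mathbf x$, and (5) gives the second bound. ∎

**Theorem 5.** Let $k\ge3$, $N\ge45k$ and $\nu=N/(9k)$. There is a solvable network with $N$ agents and $k$ clusters on which every solving design has both stubbornness and time constant greater than $\nu^{(2\nu)^{k-1}}$.

*Proof.* Take $m=\lfloor\sqrt{N/(5k)}\rfloor\ge3$. Then $5kn\le N$ and $n\ge\frac9{16}\cdot\frac N{5k}>\nu$. Apply Lemma 4. ∎

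When $k$ may grow, the required stubbornness is doubly exponential in $N$. Indeed, $\mathcal G_{k,3}$ has $43k-32$ agents and needs stubbornness greater than $9^{18^{k-1}}$.

## IV. k-partite consensus: Upper bound

We first show that certain semialgebraic sets contain a point whose coordinates are neither too large nor too small. For $\mathbf z\in\mathbb R^r$ without zero entries, set

$$\phi(\mathbf z)=\sum_{i=1}^r(z_i^2+z_i^{-2}).$$

**Lemma 6.** Let $f,g\in\mathbb Z[z_1,\dots,z_r]$ have degree at most $d\ge1$ and norm at most $H\ge2$, with $f\ge0$ on $\mathbb R^r$. Put

$$\Omega=\{\mathbf z\in\mathbb R^r:z_1\cdots z_r\,g(\mathbf z)\ne0\},\qquad \mathcal Z=\{\mathbf z\in\Omega:f(\mathbf z)=0\}.$$

Every nonempty set $S$ that is both open and closed in $\mathcal Z$ contains a point with

$$\phi(\mathbf z)\le(2^dH)^{O(d^{r-1})}.$$

The implied constant depends only on $r$.

*Proof.* We show that $\mu:=\inf_S\phi$ is a root of a nonzero integer polynomial with coefficients of the stated size. Cauchy's bound on roots then proves the lemma. Introduce parameters $\alpha,\beta$ and the function

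$$\Phi=\phi+\alpha g^{-2}+\beta f .$$

**(A) An algebraic relation.** We seek a nonzero integer polynomial $R(\alpha,\beta,\eta_1,\dots,\eta_r,u)$ such that

$$R(\alpha,\beta,\nabla_{\mathbf z}\Phi,\phi)=0\quad\text{identically in }\alpha,\beta,\mathbf z. \tag{6}$$

Allow degree less than $T$ in each of $\alpha,\beta,\eta_i$, and degree less than $dT$ in $u$. This gives $dT^{r+3}$ unknown coefficients.

Let $w=z_1\cdots z_r$. The integer polynomials $(wg)^3$ and $(wg)^3\partial_i\Phi$ have degree $O(d)$ in $\mathbf z$, degree at most one in $(\alpha,\beta)$, and norm $(dH)^{O(1)}$. The polynomial $w^2\phi$ has degree and norm $O(1)$.

Multiply (6) by $(wg)^{3rT}w^{2dT}$. Each monomial of $R$ becomes an integer polynomial of degree $O(dT)$ in $\mathbf z$, degree $O(T)$ in $(\alpha,\beta)$, and norm $(2^dH)^{O(T)}$. Thus (6) amounts to at most $Kd^rT^{r+2}$ linear equations, for an integer $K$ depending only on $r$.

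For $T=2Kd^{r-1}$ there are at least twice as many unknowns as equations. Lemma 1 iii) gives $R$ with coefficients bounded by $(2^dH)^{O(d^{r-1})}$.

**(B) Roots near $\mu$.** The sets $S$ and $\mathcal Z\setminus S$ are disjoint and closed in $\Omega$. Choose an open set $U$ with $S\subseteq U\subseteq\Omega$ whose closure $\overline U$ in $\Omega$ satisfies $\overline U\cap\mathcal Z=S$.

Fix $\alpha>0$. The function $\psi=\phi+\alpha g^{-2}$ has compact sublevel sets in $\Omega$, so it attains a minimum $\mu_\alpha$ on $S$. Moreover, $\mu_\alpha\to\mu$ as $\alpha\to0$.

For $\beta>0$ and $\|\boldsymbol\eta\|\le1/2$ we have $|\boldsymbol\eta^\top\mathbf z|\le\psi/2$. Hence $\Phi-\boldsymbol\eta^\top\mathbf z$ attains a minimum on $\overline U$. As $\beta\to\infty$ and $\boldsymbol\eta\to0$, this minimum is at most $\mu_\alpha+o(1)$. The minimisers therefore stay in a compact subset of $\overline U$, and each accumulation point has $f=0$ and $\psi\le\mu_\alpha$. Such a point belongs to $S$ and satisfies $\mu\le\phi\le\mu_\alpha$.

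For all sufficiently large $\beta$ and small $\boldsymbol\eta$, a minimiser thus lies in $U$ and satisfies $\nabla\Phi=\boldsymbol\eta$. By (6), the polynomial $R(\alpha,\beta,\boldsymbol\eta,\cdot)$ then has a root between $\mu-\alpha$ and $\mu_\alpha+\alpha$.

**(C) Passing to the limit.** Write $\boldsymbol\theta=(\alpha,1/\beta,\eta_1,\dots,\eta_r)$. Choose a sequence of positive vectors $\boldsymbol\theta\to0$ for which (B) applies and $\log\theta_{j+1}/\log\theta_j\to\infty$ for every $j$. This is possible because (B) only asks that later coordinates be small in terms of the first. Along this sequence, the ratio of any two distinct Laurent monomials in $\boldsymbol\theta$ tends to $0$ or $\infty$.

Expand $R$ as a sum of such monomials times nonzero polynomials in $u$. One monomial dominates the others. Divide by it, evaluate at the roots from (B), and pass to the limit. The polynomial multiplying that monomial vanishes at $\mu$, and its coefficients are coefficients of $R$. ∎

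**Theorem 7.** For every fixed $k\ge3$,

$$\sigma_k(N)=N^{\Theta(N^{k-1})}.$$

*Proof.* Theorem 5 gives the lower bound. For the upper bound, take a solving design and a nonzero kernel vector $P\mathbf c$. After relabelling and scaling, $c_1=1$, and $c_p\ne0$ exactly for $p\in[1,q]$.

If $q<k$, raise all degrees in the clusters $p>q$ to a common value $\delta>0$. This preserves positive semidefiniteness, cannot enlarge the kernel, and keeps $P\mathbf c$ in it. The design is still solving.

By (1), its matrix now belongs to a family $\mathcal M(\mathbf z)$, where

$$\mathbf z=(c_2,\dots,c_k)\ \text{ if }q=k,\qquad \mathbf z=(c_2,\dots,c_q,\delta)\ \text{ if }q<k.$$

There are $r\le k-1$ parameters, and $\|\mathcal D(\mathbf z)\|\le N\phi(\mathbf z)$. The entries of $\widetilde{\mathcal M}=c_2\cdots c_q\,\mathcal M(\mathbf z)$ are integer polynomials of degree at most $k$ and norm at most $N$.

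Let $\kappa\in[1,k]$ be the dimension of the kernel for our solving design. Define

- $f$ as the sum of the squared minors of order $k-\kappa+1$ of $\widetilde{\mathcal M}P$;
- $g$ as the sum of the squared minors of order $N-\kappa$ of $\widetilde{\mathcal M}$.

Both have degree $O(N)$ and norm $N^{O(N)}$. For $\mathbf z$ without zero entries, $f=0$ says that $\dim(\ker\mathcal M\cap\operatorname{Im}P)\ge\kappa$, while $g\ne0$ says that $\dim\ker\mathcal M\le\kappa$.

On the set $\mathcal Z$ of Lemma 6, the kernel therefore has dimension $\kappa$ and lies in $\operatorname{Im}P$. As the rank is constant there, the number of negative eigenvalues is locally constant. Hence

$$S=\{\mathbf z\in\mathcal Z:\mathcal M(\mathbf z)\succeq0\}$$

is open and closed in $\mathcal Z$. It is nonempty, and all its points give solving designs. Lemma 6 provides one with $\phi(\mathbf z)\le N^{O(N^r)}\le N^{O(N^{k-1})}$. ∎

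## V. Tripartite consensus: The effect of one agent

Let $k=3$. The next two assumptions are the hypotheses of [4, Theorem 4], with $(i_1,i_2,i_3)=(1,3,2)$ and $h=i_2$. Example 2 discusses the other choice of $h$.

**Assumption 2 on the communication structure.** [Close friendship] Any two distinct agents of $\mathcal V_3$ are friends, or have enemies in a common connected component of $\mathcal V_1$.

**Assumption 3 on the communication structure.** [Common enemy] Every agent of $\mathcal V_1\cup\mathcal V_2$ has an enemy in $\mathcal V_3$.

**Theorem 8.** Let $k=3$ and $N\ge135$.

i) Under Assumptions 2 and 3, some solving design has $\|\mathcal D\|\le2N^5$. Some networks satisfying these assumptions require $\|\mathcal D\|>(\lfloor N/5\rfloor-1)^5$.

ii) Some solvable networks satisfy Assumption 2, violate Assumption 3 at exactly one agent, and require both $\|\mathcal D\|$ and $\tau(\mathcal D)$ to be $N^{\Omega(N^2)}$.

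iii) Every solvable network has a solving design for which both $\|\mathcal D\|$ and $\tau(\mathcal D)$ are at most $N^{O(N^2)}$.

*Proof.* **i)** Take $\mathbf c=[1,t,-s]^\top$ with $t=N^{-3}$ and $s=2N$. Then (1) gives $\|\mathcal D\|\le2N^5$.

Let $E'$ be the part of $E$ coming from edges within $\mathcal V_1\cup\mathcal V_3$. This subgraph is connected and its coefficients are at least $1$. Hence $(y_i-y_l)^2\le NE'$ for any two of its agents.

For each $j\in\mathcal V_2$ choose an enemy $e(j)\in\mathcal V_3$, and put $E''=\sum_{j\in\mathcal V_2}(y_j-y_{e(j)})^2$. The negative terms of $E$ come from at most $N^2/4$ edges with $i\in\mathcal V_1$ and $j\in\mathcal V_2$. Each satisfies

$$(y_i-y_j)^2\le2NE'+2(y_j-y_{e(j)})^2 .$$

Therefore $E\ge\frac12E'+t(s-2|\mathcal V_1|)E''$. The right side is positive unless $\mathbf y$ is constant, so the design is solving.

For the lower bound, let $n=\lfloor N/5\rfloor-1$. Take a path of friends $u_0,\dots,u_n$ in $\mathcal V_1$, and give each $u_i$ its own enemy $h_i\in\mathcal V_3$. Then add

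- a set $I$ of $n$ agents of $\mathcal V_1$, all enemies of $h_0$;
- a set $J$ of $n$ agents of $\mathcal V_2$, all enemies of $h_n$ and of every member of $I$;
- an agent $a\in\mathcal V_2$, and $n$ agents of $\mathcal V_3$ that are enemies of both $a$ and $u_0$;
- leaves attached to $h_0$, at least one in each of $\mathcal V_1$ and $\mathcal V_2$, to reach $N$ agents.

There is a cycle with five negative edges, so two clusters do not suffice. Assumptions 1–3 hold.

In any solving design, the leaves force $\mathbf c=[1,t,-s]^\top$ with $t,s>0$, up to scaling. Let $\mathbf y$ equal $i/n$ on $u_i$ and $h_i$, one on $J$, and zero elsewhere. Then $0<E(\mathbf y)=1/n-n^2t$, so $t<n^{-3}$. An agent of $J$ has degree $(s-n)/t>0$, so $s>n$. Thus $d_a=ns/t>n^5$.

**ii)** Use the network $\mathcal G_{3,m}$ of Theorem 5. The agent of $\mathcal V_1$ in $X_n$ is a friend of all ordinary agents of $\mathcal V_1$ in $O$. Each of the three chains of cells carries a path of friends in $\mathcal V_1$ that reaches these agents. Hence all hubs have enemies in one component of $\mathcal V_1$, which gives Assumption 2. Only the agent of $W_2$ violates Assumption 3.

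**iii)** Take a solving design $\mathcal D^*$ and a nonzero kernel vector $P\mathbf c$.

First suppose that $\mathbf c$ has no zero entry. Its entries cannot share one sign, since $E$ would then be negative at the indicator of a cluster. After relabelling and scaling, $\mathbf c=[1,t^*,-s^*]^\top$ with $t^*,s^*>0$. Let $K(t,s)$ be the matrix of $E$ for $[1,t,-s]^\top$, with the row and column of one agent of $\mathcal V_1$ deleted.

Raising $s$ increases the coefficient of every edge meeting $\mathcal V_3$ and changes no other. For $t=t^*$ and $s>s^*$, a zero of $E$ is thus constant on each cluster and along these edges, so it is constant. Hence $K(t^*,s)$ is positive definite and nondecreasing for $s>s^*$. In particular, $sK(t^*,s)\succ I$ for large $s$.

Apply Lemma 6 with

$$f=0,\qquad g=\det(sK-I),\qquad S=\{(t,s):t,s>0,\ sK\succ I\}.$$

It gives a point with $\phi\le N^{O(N^2)}$. The corresponding design is solving and has $\|\mathcal D\|\le N\phi$. Since $s\le\phi$ and $v_i^2\le\phi$, the matrix $\mathcal M$ has a principal submatrix of order $N-1$ that is at least $\phi^{-2}I$. Eigenvalue interlacing gives $\tau(\mathcal D)\le\phi^2$.

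In the remaining case, we may assume $c_1=1$ and $c_3=0$. Some agent of $\mathcal V_3$ has $\alpha\ge1$ enemies in $\mathcal V_1$, and say $\beta$ in $\mathcal V_2$. Its row gives $\alpha c_1+\beta c_2=0$. By (1), the degrees outside $\mathcal V_3$ have modulus at most $N^2$ and denominators dividing $\alpha\beta$.

Give all agents of $\mathcal V_3$ the degree $s>\|\mathcal D^*\|$. Kernel vectors are now constant on each cluster and zero on $\mathcal V_3$. The same row shows that they are multiples of $P\mathbf c$. Let $K(s)$ be $\mathcal M$ with one agent of $\mathcal V_1$ deleted. It is positive definite and nondecreasing, so the previous argument applies in the single variable $s$, with $g=(\alpha\beta)^N\det(sK-I)$. ∎

**Example 1.** The network $\mathcal G_{3,3}$ has $97$ agents and is solvable. By Lemma 4, every solving design has stubbornness and time constant above $9^{324}>10^{309}$. Add one negative edge from the agent of $W_2$ to a hub. The design in the proof of Theorem 8 i), which is valid for every $N$, now works with stubbornness below $2\cdot10^{10}$.

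**Example 2.** The statement of [4, Theorem 4] also allows $h=i_3$. In that case the agents of $\mathcal V_1$ must have enemies in $\mathcal V_2$ rather than in $\mathcal V_3$. We excluded this alternative because it does not ensure solvability.

Let $\mathcal V_p=\{a_p,b_p\}$, with $a_1,a_2,a_3$ pairwise enemies. Attach $b_1,b_2,b_3$ as leaves to $a_2,a_3,a_1$, respectively. All hypotheses of that alternative hold. By Lemma 3 iii), however, the three decisions are either all zero or pairwise of opposite sign, and the latter is impossible.

## VI. Sign consensus

Again let $k=3$. By [4, Lemma 5], a design gives *sign consensus* exactly when $\mathcal M\succeq0$ is singular and the clusters can be labelled so that every nonzero kernel vector is

- zero on $\mathcal V_2$, and
- strictly positive on one of $\mathcal V_1,\mathcal V_3$ and strictly negative on the other.

We call the agents of $\mathcal V_1\cup\mathcal V_3$ *voters*, and write $\mathcal A_{p,q}$ for the blocks of $\mathcal A$. The sufficient conditions in [4, Theorem 6] are Assumption 2 and the following.

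a) Every agent of $\mathcal V_1$ has an enemy in $\mathcal V_3$.

b) The kernel of $[\mathcal A_{2,1}\ \ -\mathcal A_{2,3}]$ contains a strictly positive vector.

**Theorem 9.** If a network with $N$ agents admits sign consensus, it does so with

$$\|\mathcal D\|\le2N^6(N/2)^{N/2}.$$

Conversely, for every large $N$, some network satisfying Assumption 2, a) and b) admits sign consensus, but only with $\|\mathcal D\|\ge N^{(1/2-o(1))N}$.

*Proof.* **(A) Upper bound.** A design giving sign consensus yields b). It also forces the voters to induce a connected graph. Otherwise, restrict a nonzero kernel vector to one component. The result $\mathbf x$ satisfies $\mathbf x^\top\mathcal M\mathbf x=0$, so it is a nonzero kernel vector that vanishes at some voter. We construct a design from these two properties alone.

Consider the cone of nonnegative vectors in the kernel in b). By Cramer's rule, each extreme ray has an integer generator whose nonzero entries are, up to sign, minors of order at most $N/2$. Hadamard's inequality bounds them by $(N/2)^{N/4}$. Adding at most $N$ generators gives a vector with all entries between $1$ and $L:=N(N/2)^{N/4}$.

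Change its sign on $\mathcal V_3$ and extend it by zero on $\mathcal V_2$, obtaining $\mathbf v$. Define the voters' degrees by (1), so that they have modulus at most $NL$. Give the agents of $\mathcal V_2$ the degree $\delta=2N^4L^2$. Then $\mathcal M\mathbf v=0$.

Let $\mathbf x$ vanish at a fixed voter, and let $\mathbf x'$ and $\mathbf x''$ be its parts on the voters and on $\mathcal V_2$. Apply (2) to the connected graph of voters, whose coefficients are at least $1$. Its quadratic form is at least $\max_i y_i^2/N\ge\|\mathbf x'\|^2/(NL)^2$. Since $\mathcal A$ has spectral norm at most $N$,

$$\mathbf x^\top\mathcal M\mathbf x\ge\frac{\|\mathbf x'\|^2}{N^2L^2}-2N\|\mathbf x'\|\,\|\mathbf x''\|+(\delta-N)\|\mathbf x''\|^2 .$$

This is positive for $\mathbf x\ne0$, because $\delta-N>N^4L^2$. Thus $\mathcal M\succeq0$ and its kernel is spanned by $\mathbf v$.

**(B) Lower bound.** Let $n=\lfloor N/2\rfloor-5$. Alon and Vu [9] proved that some invertible $B\in\{0,1\}^{n\times n}$ has an inverse with an entry of modulus $n^{(1/2+o(1))n}$. Suppose that this entry lies in column $j$, and let $\mathbf e_j$ be the $j$th unit vector. The kernel of $[\mathbf e_j\ \ B]$ is spanned by a vector $\mathbf z=[z_0,\dots,z_n]^\top$ with

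$$z_0=1,\qquad \Lambda:=\max_i|z_i|\ge n^{(1/2-o(1))n}.$$

Delete the columns with $z_i=0$, and then the zero rows. Each remaining column $i$ becomes a voter, in $\mathcal V_1$ if $z_i>0$ and in $\mathcal V_3$ otherwise. Each remaining row becomes an agent of $\mathcal V_2$, whose enemies are the voters at which the row has a $1$.

To *mirror* a voter $i$, add a voter $i'$ in the opposite cluster, together with an agent of $\mathcal V_2$ whose only neighbours are the enemies $i$ and $i'$. Extend $\mathbf z$ by $z_{i'}=-z_i$.

Two successive mirrorings of voter $0$ produce $a\in\mathcal V_1$ with $z_a=1$. One or two successive mirrorings of a voter of modulus $\Lambda$ produce $b\in\mathcal V_3$ with $z_b=-\Lambda$. Let $w\in\mathcal V_2$ be the agent created together with $b$.

Join all voters other than $a$ and $b$ pairwise, with the signs dictated by the clusters. Join $a$ to $0$ and to $b$. There are at most $2n+9<N$ agents so far. Complete the network with leaves of $\mathcal V_3$ attached to $0$, and extend $\mathbf z$ by $-1$ on them.

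The first mirroring of $0$ yields a triangle of enemies, so Assumption 1 holds. The cluster $\mathcal V_1$ is connected and every voter has an enemy among the voters. This gives Assumption 2 and a), while $\mathbf z$ gives b). By (A), the network admits sign consensus.

Take any design that achieves it. By Lemma 3 iii), the leaves force the zero cluster to be $\mathcal V_2$. The rows indexed by $\mathcal V_2$ then force a suitably scaled kernel vector $\mathbf v$ to agree with $\mathbf z$ on all voters other than the leaves.

Let $\mathbf x$ equal $\mathbf v$ on $\{a,b\}$ and zero elsewhere. The only edge from $\{a,b\}$ to another voter joins $a$ to $0$. Hence

$$\mathbf x^\top\mathcal M\mathbf x=-\mathbf x^\top\mathcal M(\mathbf v-\mathbf x)=v_av_0=1,\qquad[\mathcal M\mathbf x]_w=-\Lambda .$$

Lemma 1 i) gives $d_w\ge\Lambda^2\ge N^{(1/2-o(1))N}$. ∎

## VII. Conclusions

On solvable unweighted networks, constant diagonal designs need worst-case stubbornness $N^{\Theta(N^{k-1})}$ for $k$-partite consensus with fixed $k\ge3$, and $N^{(1/2+o(1))N}$ for sign consensus. For three clusters, the close friendship and common enemy assumptions keep the degrees polynomial. This guarantee does not survive even one exception to the second assumption.

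We have not determined the constants in the exponent of Theorem 7. For $k\ge4$, we have proved only a lower bound on the time constant. It would also be useful to identify other classes of graphs on which polynomial stubbornness suffices.

## References

[1] J.A. Davis. Clustering and structural balance in graphs. *Human Relations*, 20(2):181–187, 1967.

[2] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Trans. Automatic Control*, 58(4):935–946, 2013.

[3] G. De Pasquale and M.E. Valcher. Consensus for clusters of agents with cooperative and antagonistic relationships. *Automatica*, 135:110002, 2022. Numbering follows arXiv:2008.12398.

[4] G. De Pasquale and M.E. Valcher. Tripartite and sign consensus for clustering balanced social networks. *Proc. American Control Conference*, 2021. Numbering follows the extended version, arXiv:2103.04938.

[5] D. Zelazo and M. Bürger. On the definiteness of the weighted Laplacian and its connection to effective resistance. arXiv:1408.2187, 2014.

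[6] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optimization*, 34(1), 2024.

[7] A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava. On eigenvalue gaps of integer matrices. arXiv:2212.07032, 2022.

[8] S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *J. Symbolic Computation*, 45(12):1270–1279, 2010.

[9] N. Alon and V.H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combinatorial Theory A*, 79(1):133–160, 1997.

[10] E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*, Section 2.9. Cambridge University Press, 2006.
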